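# Total Positivity and a Chow Theorem for $\mu$-Perceptron Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a $\mu$-perceptron network (a read-once formula of weighted threshold gates) is determined, among all such networks, by the joint statistics of its output with three inputs at a time. The depth, the real weights and the thresholds are arbitrary, the wiring is unknown, and the inputs are any independent real variables of finite variance. On the Boolean cube, this says that the Fourier coefficients of degree at most three determine the network. Degree two is not enough. The proof rests on a determinant of third-order statistics whose sign is fixed by total positivity, whatever the weights. For Boolean inputs and bounded integer weights, it gives an algorithm that exactly identifies networks of any depth while seeing only three noisy attributes of each example. The running time is polynomial in the number of inputs and in the inverse of the smallest nonzero input-output covariance.

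## 1 INTRODUCTION

A single perceptron is determined by very little data. Chow [5] showed that its acceptance probability and its $n$ correlations with the inputs distinguish it from every other Boolean function. His theorem has since been made robust [3, 9] and algorithmic [6, 17], and it underlies the learning of perceptrons with a restricted focus of attention [2, 3]. It extends to polynomial threshold functions of degree $d$ if correlations of order up to $d$ are used [4, 7]. These results say little about networks. A two-layer network with disjoint receptive fields can already require degree $\Omega(n^{1/3})$ [16], and a read-once AND/OR formula has Chow's property only when it is a single perceptron [14].

We show that order three suffices for the whole class of $\mu$-perceptron networks: *two networks with the same three-variable statistics compute the same function* (theorem 1). No assumption is made on the depth, the weights or the thresholds. For Boolean inputs and integer weights of bounded size, we also recover the network from approximate statistics (theorem 2). This learner needs only three attributes per example, and it tolerates random noise on the attributes as well as on the label.

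The closest earlier work is that of Marchand and Hadjifaradji [15], who exactly learn networks of constant depth with weights in $\{-1,0,+1\}$. They find siblings with a three-variable *coinfluence* test, and they find thresholds by conditioning on all the inputs of a gate. Related tests had been used for read-once majority formulas [10] and AND/OR formulas [18]. The algorithm of [12] handles arbitrary weights, but uses membership queries. We borrow from [15, 18] the use of triples and the bottom-up replacement of gates by new variables.

The coinfluence test works because an unweighted sum of independent bits is strongly unimodal. A weighted sum need not be unimodal, so that argument no longer controls any single triple. Our main step is to add up the triples that cross a cut, using the unknown weights as coefficients. The total is a determinant, and it vanishes only if the gate decomposes along the cut.

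Uniqueness is asserted within the class of $\mu$-perceptron networks. It holds for all real weights, but our polynomial bound on the required precision holds only for bounded weights, and its exponent is large.

## 2 DEFINITIONS

The inputs $x_1,\dots,x_n$ are independent real random variables of finite variance. In the *Boolean case*, each takes the values 0 and 1, both with positive probability. Equalities between functions hold with probability one, and hence everywhere in the Boolean case. When we fix some variables in an equality, we choose *generic* values, that is, values outside the null set on which it fails.

A *perceptron* computes $\phi(\sum_j w_jy_j)$, where $\phi:\mathbb R\to\{0,1\}$ is nondecreasing. With Boolean inputs and integer weights, we write it as $[\sum_j w_jy_j>\theta]$ with $\theta$ an integer. A *$\mu$-perceptron network*, or simply a *network*, is a rooted tree of perceptrons whose leaves are distinct variables. Constants also count as networks.

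The *triple statistics* of $f$ are the functions $E[f\mid x_A]$ with $|A|\le3$. In the Boolean case, they carry the same information as the Fourier coefficients of degree at most three with respect to the input distribution.

Let $c_a=\mathrm{Cov}(f,x_a)$. A network is *positive* if all its weights are positive and $c_a>0$ for each of its variables. For a positive network, put

$$\xi_a=(x_a-Ex_a)/c_a,\qquad \xi_{aa'}=\xi_a\xi_{a'}-E[\xi_a\xi_{a'}],$$

$$K_{aa'}=E[f\xi_{aa'}],\qquad K_{aa'b}=E[f\xi_{aa'}\xi_b].$$

Here $a=a'$ is allowed, but $b\notin\{a,a'\}$. A superscript names the function when it is not $f$. Our test statistic is

$$T(a,a';b)\overset{\text{def}}{=}\max\bigl\{|K_{ab}-K_{a'b}|,\ |K_{aa'b}-K_{aa'}K_{ab}|\bigr\}.\tag{1}$$

For distinct Boolean variables, the second entry is a rescaled form of the coinfluence of [15]. A nonempty set $S$ of variables is *$\tau$-closed* if $T(a,a';b)\le\tau$ for all $a,a'\in S$ and $b\notin S$.

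Following the theory of disjoint decompositions [1], we call a nonempty set $S$ a *module* of $f$ if

$$f=f_0(x_{S^c})+g(x_S)\,D(x_{S^c})\tag{2}$$

for Boolean-valued $f_0$, $g$ and $D$. We write $\beta=ED\in(0,1]$ and call $g$ the *inner function*. It can be read from $E[f\mid x_S]=Ef_0+\beta g$. The *outer function* is $\bar f=f_0+zD$, where $z$ is a new independent bit of mean $Eg$. Passing from $f$ to $\bar f$ is called *contracting* $S$.

The variables below a perceptron form a module, and so does a single Boolean variable. A module of $g$ is a module of $f$. Conversely, fixing $x_{S^c}$ at a generic point with $D=1$ turns $f$ into $g$. Hence a module of $f$ contained in $S$ is a module of $g$, with the same inner function.

We treat two regimes at the same time.

*Exact regime:* The weights and inputs are arbitrary, and $\tau=0$.

*Bounded regime:* There are at most $n$ inputs, all Boolean. The weights lie in $\{1,\dots,W\}$, every $c_a$ is at least $\gamma>0$, and $\tau=(\gamma/n)^{CW^4}$ for a sufficiently large absolute constant $C$. Since $c_a\le\mathrm{Var}(x_a)$, we have $\gamma\le1/4$, and each input takes each value with probability at least $\gamma$.

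## 3 THE UNIQUENESS THEOREM

We begin by putting a network in positive form. If a perceptron $g$ has a negative outgoing weight, we replace it by the perceptron $1-g$ and adjust its parent. Working down from the root, this moves all negative weights to the leaves.

Thus $f$ is monotone in each variable, in one direction or the other. If $x'$ is $x$ with $x_a$ resampled, the integrand in $2c_a=E[(f(x)-f(x'))(x_a-x'_a)]$ has constant sign. So $c_a=0$ exactly when $f$ does not depend on $x_a$, and we fix such variables at generic values. When $c_a<0$, we replace $x_a$ by $1-x_a$. After constant gates are removed, the network is positive or constant. The changes of variables depend only on the numbers $c_a$.

We will also use *duality*. As a function of the variables $1-x_a$, the function $1-f$ is a positive network with the same weights, the same $c_a$ and the same modules. This operation negates $K_{ab}$ and preserves $K_{aa'b}$, so it preserves $T$. It exchanges AND and OR.

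**Lemma 1** *Let $S$ be a module of a positive network $f$.*

1. *Both $g$ and $\bar f$ are positive networks. If $f$ is in the bounded regime, so are they, with the same parameters.*
2. *For indices in $S$, we have $K^g_{aa'}=\beta K_{aa'}$ and $K^g_{aa'b}=\beta^2K_{aa'b}$. Hence $T^g\le T$.*
3. *Fix $a\in S$. A coefficient $K$ of $\bar f$ in which $z$ occurs at most once equals the coefficient of $f$ obtained by writing $a$ for $z$. The triple statistics of $\bar f$ are determined by $g$ and by those of $f$.*
4. *The set $S$ is $0$-closed.*

**Proof:** If $\alpha(x_S)$ has mean zero and $\chi$ depends only on $x_{S^c}$, then (2) gives

$$E[f\alpha\chi]=E[g\alpha]\,E[D\chi].\tag{3}$$

In particular $c_a=\beta\,\mathrm{Cov}(g,x_a)$ for $a\in S$. This and (3) with $\chi=1$ give fact 2.

The function $g$ is a restriction of $f$, so it is a network. Now pass from one sample of $x_S$ to an independent one, a coordinate at a time. Since $g$ is not constant, we find generic points $s,s'$ that differ in one coordinate $a$ and have $g(s)=0$, $g(s')=1$. Monotonicity gives $s_a<s'_a$. Substituting $x_S=s+z(s'-s)$ yields a network for $\bar f$. In the Boolean case neither operation changes a weight, and

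$$\mathrm{Cov}(g,x_a)\ge c_a,\qquad \mathrm{Cov}(\bar f,z)=\beta\,\mathrm{Var}(g)\ge\beta\,\mathrm{Cov}(g,x_a)=c_a .$$

This proves fact 1.

By (3), $E[f\xi_a\chi]=E[D\chi]/\beta=E[\bar f\xi_z\chi]$. Moreover, for $B\subseteq S^c$ with $|B|\le2$,

$$E[\bar f\mid z,x_B]=E[f\mid x_B]+(z-Eg)\,\frac{E[f\cdot(x_a-Ex_a)\mid x_B]}{\mathrm{Cov}(g,x_a)} .$$

Statistics that do not involve $z$ are unchanged. This proves fact 3.

Finally, let $a,a'\in S$ and $b\notin S$. By (3), $K_{ab}=E[D\xi_b]/\beta$ does not depend on $a$, and $K_{aa'b}=E[g\xi_{aa'}]E[D\xi_b]=K_{aa'}K_{ab}$. $\square$

Our goal is the converse of fact 4. The next lemma takes the place of strong unimodality.

**Lemma 2** *Let $U,V$ be independent with finite variance, let $\phi:\mathbb R\to\{0,1\}$ be nondecreasing, and let $F=\phi(U+V)$. Put $A=E[F\mid U]$ and $B=E[VF\mid U]$. Take independent copies $U_1,U_2,U_3,V_1,V_2$, write $F_{ij}=\phi(U_i+V_j)$, and define*

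$$\mathcal E_2=\{F_{11}=0,\ F_{12}=F_{21}=1\},\qquad \mathcal E_3=\{F_{11}=F_{22}=0,\ F_{21}=F_{32}=1\}.$$

*Then*

$$E[FU]\,E[FV]-E[F]\,E[FUV]=E\bigl[(U_2-U_1)(V_2-V_1)\mathbf 1_{\mathcal E_2}\bigr],\tag{4}$$

$$\begin{aligned}&\mathrm{Cov}(A,U^2)\,\mathrm{Cov}(B,U)-\mathrm{Cov}(A,U)\,\mathrm{Cov}(B,U^2)\\&\qquad=E\bigl[(U_2-U_1)(U_3-U_1)(U_3-U_2)(V_1-V_2)\mathbf 1_{\mathcal E_3}\bigr].\end{aligned}\tag{5}$$

*Every difference on the right is positive on its event. If $\Pr(\mathcal E_2)=0$, then $F$ is a Boolean function of $U$ times a Boolean function of $V$. If $\Pr(\mathcal E_3)=0$, then $F=F_0(V)+G(U)D(V)$ with $F_0,G,D$ Boolean.*

**Proof:** The differences are positive because $\phi$ is nondecreasing. For the two formulas we use Andréief's identity, the basic composition formula of total positivity [13]:

$$\det\bigl(E[\alpha_i(U)\psi_j(U)]\bigr)_{i,j\le r}=E\bigl[\mathbf 1_{U_1<\dots<U_r}\det(\alpha_i(U_l))\det(\psi_j(U_l))\bigr].$$

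Applying it in $U$ and then in $V$ shows that the left side of (4) equals

$$E\bigl[\mathbf 1_{U_1<U_2,\,V_1<V_2}(U_2-U_1)(V_2-V_1)(F_{12}F_{21}-F_{11}F_{22})\bigr].$$

If $F_{11}=1$ in this range, all four entries equal 1. So the last factor is $\mathbf 1_{\mathcal E_2}$, which proves (4).

The left side of (5) is minus the determinant formed from $(1,U,U^2)$ and $(1,A,B)$. The first family gives the Vandermonde product. Writing $A_i,B_i$ for the values at $U_i$, minus the determinant of the second family is

$$(A_3-A_2)(B_2-B_1)-(A_2-A_1)(B_3-B_2)=E\bigl[(V_1-V_2)(F_{21}-F_{11})(F_{32}-F_{22})\bigm|U_1,U_2,U_3\bigr].$$

For $U_1<U_2<U_3$, the product of the last two factors is $\mathbf 1_{\mathcal E_3}$. This proves (5).

Finally,

$$\Pr(\mathcal E_2)=E[A_1(A_2-A_1)_+],\qquad \Pr(\mathcal E_3)=E[(A_2-A_1)_+(A_3-A_2)_+].$$

If the first is zero, $A$ takes at most one nonzero value. If the second is zero, $A$ takes at most two values. The functions $\phi(u+\cdot)$ are ordered pointwise, so two of them with the same mean agree with probability one. Both conclusions follow. $\square$

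In the bounded regime, these events are either empty or not too unlikely. We prove this with a proximity argument of the kind used in integer programming [8]. It relies on the Steinitz lemma [11]: vectors of norm at most $M$ in $\mathbb R^r$ that sum to zero can be ordered so that every partial sum has norm at most $rM$, for any norm.

**Lemma 3** *Let $y$ consist of $N$ independent bits, each taking each value with probability at least $\gamma$. Consider at most four perceptrons $[\ell_i(y)>\theta_i]$ with integer weights in $[-W,W]$. Let $\mathcal N$ be the event that $|\ell_i(y)-\theta_i|\le W$ for all $i$, and let $\mathcal E$ be an event that prescribes their outputs. If $\mathcal E$ is not empty, then*

$$\Pr(\mathcal E)\ge\Pr(\mathcal N)\Bigl(\frac{\gamma}{N+1}\Bigr)^t,\qquad t=(32W+1)^4 .$$

**Proof:** Write $\mathcal E=\{L\ge0\}$, where the coordinates of $L$ are $\ell_i-\theta_i-1$ or $\theta_i-\ell_i$. Fix $y^*\in\mathcal E$ and let $y\in\mathcal N$, so that $\|L(y)\|_\infty\le2W$. Form a list containing:

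- the vector $L(y)$;
- the change in $L$ caused by each bit flip leading from $y$ to $y^*$;
- $L_i(y^*)$ copies of the negative unit vector $-e_i$, for each $i$.

The list sums to zero. Order it by the Steinitz lemma, and rotate it cyclically so that $L(y)$ comes first. All partial sums now have sup norm at most $16W$. Whenever two nonempty partial sums coincide, delete the block between them. At most $t$ vectors remain, they include $L(y)$, and they still sum to zero.

The surviving flips therefore take $y$ to a point $y'$ with $L(y')\ge0$. We have $\Pr(y')\ge\gamma^t\Pr(y)$, and each $y'$ arises from at most $(N+1)^t$ points $y$. $\square$

From now on, $\tau$ has the value prescribed by the regime.

**Lemma 4** *Let $F$ be a positive network consisting of one perceptron, and let $J$ be a set of its inputs.*

1. *If $J$ is $\tau$-closed, then $J$ is a module.*
2. *If $|K_{jl}-1/EF|\le\tau$ for all $j\in J$ and $l\notin J$, then $F=F'(y_J)F''(y_{J^c})$ with Boolean factors.*

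**Proof:** We may assume that $J$ and $J^c$ are nonempty. Put $\lambda_j=w_jc_j$. Apply lemma 2 to the centered partial sums

$$U=\sum_{j\in J}\lambda_j\xi_j,\qquad V=\sum_{l\notin J}\lambda_l\xi_l .$$

Since $E[F\xi_j]=1$, the left sides of (4) and (5) are, respectively,

$$EF\sum_{j\in J,\ l\notin J}\lambda_j\lambda_l\Bigl(\frac1{EF}-K_{jl}\Bigr)\qquad\text{and}\qquad\sum_{i,j,j'\in J,\ l\notin J}\lambda_i\lambda_j\lambda_{j'}\lambda_l\,(K_{jj'}K_{il}-K_{jj'l}).$$

Under hypothesis 2, each bracket of the first sum is at most $\tau$ in absolute value. Under hypothesis 1, each bracket of the second is at most $\tau(1+|K_{jj'}|)$. Let $\mathcal E$ be the corresponding event of lemma 2. It suffices to prove $\Pr(\mathcal E)=0$, and in the exact regime this is now immediate.

In the bounded regime, $\lambda_j\le W$ and $|K_{jj'}|\le\gamma^{-2}$. The differences in (4) and (5) are positive integers on $\mathcal E$. Hence

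$$\Pr(\mathcal E)\le2\tau(nW)^4/\gamma^2 .$$

Call a Boolean input *pivotal* when flipping it changes the output. Each input is pivotal with probability at least $\gamma$, and then the weighted sum is within $W$ of $\theta$. So the two uncentered partial sums take some pair of values $(u,v)$ with $|u+v-\theta|\le W$ with probability at least $\gamma/(nW+1)^2$.

The five independent copies all take these values with probability at least the cube of this bound, and they involve at most $3n$ bits. If $\mathcal E$ were nonempty, lemma 3 would give

$$\Pr(\mathcal E)\ge\Bigl(\frac{\gamma}{(nW+1)^2}\Bigr)^3\Bigl(\frac\gamma{3n+1}\Bigr)^t .$$

For $C$ large, this contradicts the upper bound. $\square$

We now pass from one perceptron to a network. By repeated use of lemma 1, the root perceptron is a positive network on its children, in the same regime. Its coefficients $K$ on distinct children equal those of the whole network on any variables chosen below them.

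**Lemma 5** *Let the variables of a positive network $g$ be partitioned into $P$ and $Q$. If $|K^g_{ab}-1/Eg|\le\tau$ for all $a\in P$ and $b\in Q$, then $g=g_P(x_P)\,g_Q(x_Q)$ with Boolean factors.*

**Proof:** We use induction on the number of perceptrons. Let $F$ be the root, with children $y_j$. Let $J_0$ be the set of children whose variables all lie in $P$, and $J_1$ the set of those with variables on both sides. Lemma 4(2) applies to $J_0$, and also to $J_0\cup\{j\}$ for each $j\in J_1$. Writing $y_R$ for the children outside $J_0\cup\{j\}$, we get

$$F=F'(y_{J_0})\,F''(y_j,y_R)=G'(y_{J_0},y_j)\,G''(y_R).$$

Fix a generic $y_R$ with $G''=1$. We see that $G'$ is $F'$ times a Boolean function of $y_j$ alone. Since $F$ increases with $y_j$ and depends on it, that function is $y_j$.

Thus $g=y_jD$, where $D$ does not involve the variables below $y_j$. With $\beta=ED$ we have $Eg=\beta Ey_j$. For $a\in P$ and $b\in Q$ below $y_j$, lemma 1(2) gives

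$$|K^{y_j}_{ab}-1/Ey_j|=\beta\,|K^g_{ab}-1/Eg|\le\tau .$$

By induction, $y_j$ factors across $P$ and $Q$. Finally, $F$ is the product of $F'(y_{J_0})$, of $\prod_{j\in J_1}y_j$, and of $F''$ with the children in $J_1$ set to 1. The last factor involves only variables of $Q$. $\square$

The next lemma says that the triple test is complete.

**Lemma 6** *A set $S$ of variables of a positive network $f$ is a module if and only if it is $\tau$-closed.*

**Proof:** One direction is lemma 1(4). For the other, we use induction on the number of perceptrons. Suppose first that $S$ lies below a single child of the root, and that this child is a perceptron. Then $S$ is $\tau$-closed for the child by lemma 1(2). It is therefore a module of the child, and so of $f$.

Otherwise, let $F$ be the root and $J$ the set of its children that meet $S$. Represent each child in $J$ by a variable of $S$ below it, and each other child by any of its variables. This shows that $J$ is $\tau$-closed for $F$. (A test with a repeated child is inherited if the child is a variable, and it vanishes by lemma 1(4) if the child is Boolean.) By lemma 4(1),

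$$f=f_0+G(y_J)\,D,$$

where $f_0$ and $D$ involve only children outside $J$.

Call a child *cut* if it has variables both inside and outside $S$. If no child is cut, we are done. Let $y_j$ be cut, so that $|J|\ge2$. Representing $y_j$ by a variable outside $S$ shows that $J\setminus\{j\}$ is also $\tau$-closed for $F$. So it is a module, with some inner function $z$.

Then $G$ is a monotone function of the two bits $y_j$ and $z$, and it depends on both. Hence $G=y_j\wedge z$ or $G=y_j\vee z$. All cut children have the same type, since $y_j=0$ cannot force $G=0$ while another $y_{j'}=1$ forces $G=1$. By duality, we may assume that the type is AND.

Now $f=f_0+y_jzD$. Put $\beta=E[zD]$, and choose $e\in S$ below another child. For any variable $b$ below $y_j$, equation (3) gives $K_{eb}=E[zD\xi_e]/\beta$. Also $1=E[f\xi_e]=Ey_j\cdot E[zD\xi_e]$. Therefore

$$K_{eb}=\frac1{\beta\,Ey_j}.$$

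Let $a\in S$ and $b\notin S$ both lie below $y_j$. Closedness gives $|K_{ab}-K_{eb}|\le\tau$, and lemma 1(2) turns this into $|K^{y_j}_{ab}-1/Ey_j|\le\tau$. By lemma 5, $y_j=y_j'y_j''$, where $y'_j$ involves only variables in $S$ and $y''_j$ only variables outside $S$.

Let $G_0$ be $G$ with all cut children set to 1. Taking products over the cut children,

$$f=f_0+\Bigl(G_0\prod y'_j\Bigr)\Bigl(D\prod y''_j\Bigr).$$

This has the form (2). $\square$

To find the smallest module containing two given variables, start from them and keep adding any $b$ with $T(a,a';b)>0$ for some current members $a,a'$. Thus exact triple statistics reveal these modules in polynomially many operations, for all real weights. It remains to determine the gates.

**Lemma 7** *Suppose that every one-element module of a positive network is a Boolean variable. Let $S$ be a smallest module with at least two variables. Then its inner function is a single positive perceptron. In the bounded regime, its weights can be taken in $\{1,\dots,W\}$.*

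**Proof:** Take the network for the inner function given by lemma 1. A perceptron with only one variable below it makes that variable a module. The variable is then Boolean and the perceptron copies it, so the perceptron can be deleted. By minimality, every remaining perceptron has all of $S$ below it. The lowest one has only variables as inputs, and those above it copy its output. $\square$

Chow's theorem does not identify this perceptron directly, because we see it only through an unknown offset and an unknown factor $\beta$. Taking a difference in one variable removes the offset. The sign argument of [4, 5] then works whatever the factor.

**Lemma 8** *Let $g,g'$ be positive perceptrons on the same two or more variables, and let $\beta,\beta'>0$. If all the triple statistics of $\beta g-\beta'g'$ are constant, then $g=g'$.*

**Proof:** Assume $\beta\ge\beta'$. Fix a variable $x_c$ and a generic pair of its values $s<s'$. Put $H=g|_{x_c=s'}-g|_{x_c=s}$, define $H'$ likewise, and let $\psi=\beta H-\beta'H'$. By hypothesis, $\psi$ is orthogonal to every polynomial of degree at most two in the other variables.

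Let $R$ be the weighted sum of the other inputs of $g$. Then $H$ indicates that $R$ lies in an interval with endpoints $r_1<r_2$. We have $\psi\ge0$ where $H=1$, and $\psi\le0$ where $H=0$. Hence

$$\psi\cdot(R-r_1)(r_2-R)\ge0 .$$

This product has mean zero, so $\psi$ vanishes unless $R\in\{r_1,r_2\}$. On each of these two events $H$ is constant, so $\psi$ has constant sign. Orthogonality to $R-r_1$ and to $R-r_2$ shows that $\psi$ vanishes there too.

Thus $\beta g-\beta'g'$ does not depend on $x_c$. This holds for every $c$, so it is constant. Since $g$ and $g'$ are Boolean and not constant, $g=g'$. $\square$

**Theorem 1** *Let the inputs be independent real random variables of finite variance. Let $f$ and $h$ be $\mu$-perceptron networks with arbitrary trees, real weights and thresholds. If*

$$E[f\mid x_A]=E[h\mid x_A]\quad\text{for every set $A$ of at most three variables,}$$

*then $f=h$ with probability one. In the Boolean case, two networks with the same Fourier coefficients of degree at most three agree on all of $\{0,1\}^n$.*

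**Proof:** The same changes of variables put both networks in positive form. If no variable remains, they are constants with the same mean. Otherwise we use induction on the number of variables. The two networks have the same statistics $T$, so by lemma 6 they have the same modules.

If a non-Boolean variable $x_a$ is a module, its inner function is read from $E[f\mid x_a]$, and so it is common to $f$ and $h$. Contract it in both. By lemma 1(3), the triple statistics still agree. Repeating this, we may assume that every one-element module is a Boolean variable. If there is only one variable, both networks now copy it.

Otherwise, let $S$ be a smallest module with at least two variables. One exists, since the set of all variables is a module. By lemma 7, its inner functions $g$ and $g'$ in the two networks are perceptrons. The function $E[f-h\mid x_S]$ equals $\beta g-\beta'g'$ plus a constant, so lemma 8 gives $g=g'$.

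Contract $S$ in both networks. The outer functions have fewer variables and the same triple statistics. They are equal by induction, and hence $f=h$. $\square$

The number three cannot be lowered. Divide nine uniform bits into three groups of three, and take the majority of the three majorities. The mean is $1/2$, and each variable is pivotal with probability $1/4$. All Fourier coefficients of degree two vanish, because complementing the inputs complements the output. So every grouping has the same two-variable statistics, although different groupings give different functions.

Nor can perceptrons be replaced by arbitrary monotone gates. There are at least $2^{\binom n{\lfloor n/2\rfloor}}$ monotone functions of $n$ uniform bits, but at most $(2^n+1)^{(n+1)^d}$ lists of statistics of order up to $d$. No fixed order distinguishes them.

## 4 THE LEARNING ALGORITHM

The inputs are now Boolean, with an unknown product distribution. The target has integer weights in $[-W,W]$, and the learner is given a number $\gamma\le1/4$ such that $|c_a|\ge\gamma$ for every variable on which the target depends. Its positive form is then in the bounded regime.

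The *pivotal moments* of a perceptron are the expectations of $y_j$ and $y_jy_l$ conditioned on $y_c$ being pivotal, for all $c$ and all $j,l\ne c$. They identify a gate even when they are known only approximately.

**Lemma 9** *Let $g$ be a single perceptron in the bounded regime. Let $g'$ be a perceptron on the same inputs with weights in $\{1,\dots,W\}$.*

1. *If $g'\ne g$, then $\Pr(g\ne g')>\sqrt\tau$.*
2. *If the pivotal moments of $g'$ are defined and lie within $\tau$ of those of $g$, then $g'=g$.*

**Proof:** Input $y_1$ is pivotal for $g$ with probability at least $\gamma$. Suppose that it is pivotal for both perceptrons with probability at least $\gamma/2$. Then lemma 3, applied to a nonempty event on which their outputs are opposite, gives $\Pr(g\ne g')\ge(\gamma/2)(\gamma/(n+1))^t$. Otherwise, with probability at least $\gamma/2$, it is pivotal for $g$ alone. One of its two values then gives a disagreement, so $\Pr(g\ne g')\ge\gamma^2/2$. Both bounds exceed $\sqrt\tau$ for $C$ large, which proves fact 1.

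For fact 2, fix $c$. Let $H$ and $H'$ indicate that $y_c$ is pivotal for $g$ and for $g'$, and put $\psi=H/EH-H'/EH'$. Suppose $EH\le EH'$; the other case is symmetric. With $R=\sum_{j\ne c}w_jy_j$, let

$$q=(R-\theta+w_c-\tfrac12)(\theta+\tfrac12-R).$$

Then $|q|\ge1/4$, and $q>0$ exactly where $H=1$. Hence $\psi q\ge|\psi|/4$. Since $0\le\theta\le nW$, the coefficients of $q$ have absolute sum at most $9n^2W^2$. Also $|\psi|\ge1$ where $H\ne H'$. Therefore

$$\Pr(H\ne H')\le E|\psi|\le4E[\psi q]\le36n^2W^2\tau .$$

Resample the inputs one at a time. The value of $g-g'$ changes with probability at most $36n^3W^2\tau\le\sqrt\tau$. So $g-g'$ equals a constant except with probability at most $\sqrt\tau$. The constant is not $\pm1$, since $g$ takes each value with probability at least $\gamma>\sqrt\tau$. By fact 1, $g=g'$. $\square$

The learner keeps a set $V$ of disjoint subnetworks $y_j$, each with a representative variable $a_j$, such that $f=\bar f(y)$. Applying (3) to one subnetwork at a time gives

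$$E\Bigl[\bar f\prod_{j\in B}(y_j-Ey_j)\Bigr]=E\Bigl[f\prod_{j\in B}(x_{a_j}-Ex_{a_j})\Bigr]\prod_{j\in B}\frac{\mathrm{Var}(y_j)}{\mathrm{Cov}(y_j,x_{a_j})}.\tag{6}$$

So the triple statistics of $\bar f$ can always be computed directly from those of $f$. They give the tests $T$ and the *swap statistics*

$$s_{jl}=E[\bar f\mid y_j=1,y_l=0]-E[\bar f\mid y_j=0,y_l=1].$$

They also give the pivotal moments of a perceptron that is the inner function of a module. These are the ratios $E[\bar f\cdot(y_c-Ey_c)\chi]/\mathrm{Cov}(\bar f,y_c)$, with $\chi=y_j$ or $\chi=y_jy_l$.

Below, hats denote estimates, and $\zeta=\tau(\gamma/n)^{C'}$ for a sufficiently large absolute constant $C'$.

**Algorithm LearnTriples**$(n,W,\gamma,\delta)$

1. Estimate every $Ex_a$, and every $E[f\prod_{a\in A}x_a]$ with $|A|\le3$, to within $\zeta$ with overall confidence $1-\delta$. No further examples are used.

2. Discard the variables with $|\hat c_a|<\gamma/2$, and complement the remaining ones with $\hat c_a<0$. If none remains, return the Boolean constant nearest to the estimate of $Ef$. Otherwise let $V$ be the set of remaining variables.

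3. While $|V|\ge2$:

   (a) Starting from each pair in $V$, repeatedly add any $l$ with $\hat T(j,j';l)>\tau/2$ for two distinct current members $j,j'$. Let $S$ be a smallest set so obtained.

   (b) Order $S$ so that $j$ precedes $l$ whenever $\hat s_{jl}>\tau/2$.

   (c) List the perceptrons on $S$ with nonincreasing weights in $\{1,\dots,W\}$ and thresholds in $\{0,\dots,nW\}$. Choose one whose estimated pivot probabilities are all at least $\gamma/2$, and whose estimated pivotal moments lie within $\tau/2$ of those obtained from (6).

   (d) Replace the members of $S$ in $V$ by this perceptron, keeping any one of their representatives.

4. Return the remaining member of $V$, undoing the complementations.

**Theorem 2** *Under any product distribution on $\{0,1\}^n$, with probability at least $1-\delta$,* **LearnTriples** *returns a $\mu$-perceptron network equal to the target on every input. The target may have any depth, provided that its weights are integers in $[-W,W]$ and that each relevant variable has $|c_a|\ge\gamma$. The time and the number of examples are*

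$$(n/\gamma)^{O(W^4)}\log(2/\delta).$$

*The same bound holds if the learner sees only the label and three attributes of its choice in each example. If the attributes and the label are flipped independently, at known rates of at most $\eta<1/2$, the cost is multiplied by a polynomial in $1/(1-2\eta)$.*

**Proof:** Step 1 estimates $O(n^3)$ bounded expectations, each involving at most three attributes. By Hoeffding's inequality, $O(\zeta^{-2}\log(2n/\delta))$ examples suffice for each. Under noise, replace a bit $u$ observed at noise rate $\rho$ by $(u-\rho)/(1-2\rho)$. Products of these corrected values are unbiased, and they are bounded by $(1-2\eta)^{-4}$. From now on, assume that step 1 succeeds. Step 2 is then correct.

We maintain the following invariant: $f=\bar f(y)$ exactly, where $\bar f$ is obtained from the positive form of $f$ by contracting modules. By lemma 1, $\bar f$ is in the bounded regime.

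Expectations involving known subnetworks or candidate perceptrons are computed under the estimated input distribution. This is done by dynamic programming over integer sums, in time polynomial in $n$, $W$ and $\log(1/\zeta)$. The estimated distribution is within $n\zeta$ of the true one in total variation, so each such expectation has error $O(n\zeta)$, whatever the depth.

Each quantity tested in step 3 is a fixed rational function of these expectations and of those from step 1. Its denominators are products of a bounded number of factors of size $\Omega(\gamma)$. For candidates, this is ensured by the test on pivot probabilities. For $C'$ large, every tested quantity therefore has error at most $\tau/8$.

In step (a), an element is added only when its true test is positive. By lemma 1(4), the growing set stays inside every module that contains the initial pair. The final set is $\tau$-closed, so it is a module by lemma 6. Hence $S$ is a smallest module with at least two members. By lemma 7, its inner function $g$ is a perceptron with weights in $\{1,\dots,W\}$.

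In step (b), suppose that exchanging $y_j$ and $y_l$ leaves $g$ unchanged. Then $s_{jl}=0$. If the exchange changes $g$, then $s_{jl}$ has the sign of $w_j-w_l$, and lemma 9(1) gives

$$|s_{jl}|\ge\beta\sqrt\tau\ge\gamma\sqrt\tau\ge\tau .$$

So all these signs are found correctly. Weights can be permuted within each class of exchangeable inputs without changing $g$. Hence $g$ has a representation with nonincreasing weights in the chosen order.

The list in step (c) has at most $(n+1)^W(nW+1)$ entries and contains $g$, which passes the tests. By lemma 9(2), every entry that passes computes $g$. Step (d) thus contracts a module and preserves the invariant. After at most $n-1$ rounds one subnetwork remains, and it computes $f$. $\square$

Some dependence on $\gamma$ is unavoidable for exact identification. Fixing a relevant variable $x_a$ to its likelier value gives a different network that disagrees with $f$ with probability at most $2|c_a|$. Telling the two apart takes $\Omega(1/|c_a|)$ examples, even when every attribute is visible.

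For the networks of [15], which have $W=1$, depth $d$ and all node probabilities in $[\epsilon_s,1-\epsilon_s]$, lemma 1 of that paper allows $\gamma=(\epsilon_s/2)(\epsilon_s/2n)^d$. Their polynomial learnability at constant depth is therefore a special case of theorem 2, although with a larger exponent. We do not know whether statistics of inverse polynomial precision suffice to approximate deep networks whose weights grow polynomially with $n$.
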